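# Regret of the online Quantile Super Learner with fixed candidates for mixing and non-mixing Markov data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete online Quantile Super Learner forecasts with the candidate that has the smallest past quantile loss. Its known oracle inequality scores the last selected candidate over the past. We study the regret of the forecasts it actually issues, for $K$ fixed bounded candidates over $T$ steps. Stationarity and mixing do not control this regret, which can be linear in $T$ for two candidates and 1-dependent data. For stationary Markov data, it is controlled by any bound $\Lambda\ge2$ on the factor by which persistence forecasts can be improved in mean squared error. For reversible chains, this factor depends only on the bottom of the spectrum. With no mixing assumption, we show that the worst-case expected regret lies between constant multiples of $\min\{T,\sqrt{\Lambda KT}\}$ and $\sqrt{\Lambda KT\log T}$. The logarithm can be removed for fixed $K$, but not in general: for fixed $\Lambda\ge3$, the worst-case regret is $o(T)$ if and only if $K=o(T/\log T)$.

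## 1 Introduction

An ensemble that runs on a time series is judged by the forecasts it makes before each outcome is known. Susmann and Chambaz (2023) proposed the online Quantile Super Learner (QSL), which at each time $t$ selects the candidate $\widehat\kappa_t$ with the smallest cumulative quantile loss. Their Theorem 2 is an oracle inequality with remainder $T^{-1/2}$, up to logarithms, for libraries of any polynomial size. It concerns the average risk that the final selection $\widehat\kappa_T$ would have had at times $1,\dots,T$. The forecast issued at time $t$, however, comes from $\widehat\kappa_{t-1}$.

The authors observe that their procedure is Follow the Leader, and argue that their stationarity assumption excludes the sequences on which that algorithm fails. In this work we ask how far their guarantee extends to the issued forecasts. We take the candidates to be fixed bounded functions. For independent and identically distributed (i.i.d.) data, Hoeffding's inequality then gives expected regret $O(\sqrt{T\log K})$.

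Under the assumptions of Susmann and Chambaz alone, no extension is possible. A stationary 1-dependent series can force linear regret with two candidates.

A positive result needs a different kind of assumption. The *persistence forecast*, a standard baseline in solar forecasting, predicts the next value of a quantity by its current value. Suppose the data are driven by a stationary Markov chain. Suppose also that, for every function of the state, persistence has at most $\Lambda$ times the mean squared error of the best one-step forecast. Gaussian AR(1) errors with i.i.d. covariates satisfy this with $\Lambda=2$ for every autocorrelation in $[0,1)$. We prove that, for large $T$, the worst-case expected regret $\mathcal R$ over all such chains satisfies

$$
c\min\{T,\sqrt{\Lambda KT}\}\ \le\ \mathcal R\ \le\ C\sqrt{\Lambda T}\,\min\{\sqrt{K\log T},\,K^2\}.
$$

The chain may mix arbitrarily slowly, or not at all. The price of dependence is that $\log K$ becomes $K$. For fixed $\Lambda\ge3$, a second lower bound shows that the critical library size is of order exactly $T/\log T$.

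**Prior Work.** Super Learning (van der Laan et al., 2007) was extended to dependent data by Benkeser et al. (2018) and Ecoto et al. (2021), whose oracle inequalities also score the final selection. Follow the Leader is well known to fail on deterministic alternating losses (Cesa-Bianchi and Lugosi, 2006), and our first example is a random version of that failure. Agarwal and Duchi (2013) study the generalization of stable online algorithms under mixing.

The closest regret bound we know is due to Li and Tewari (2018). They show that Follow the Leader run on a random subsample of the past has regret $O(K^2\sqrt{T\log\log T})$, and give evidence that a polynomial dependence on $K$ is needed. Our bound for fixed $K$ borrows their reduction to pairs of candidates and their decomposition by scale. Their key tool is the Littlewood–Offord inequality, applied to independent coins that the QSL does not have. Rao (2019) extends that inequality to reversible chains, but requires an absolute spectral gap. The nearly alternating two-state chain that he uses as an example is also an ingredient of one of our constructions.

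Our main lemma bounds a one-step displacement by the decrease of a convex functional. This idea is familiar from entropy methods for Markov chains (Miclo, 1997; Benjamini et al., 2015). Our use of it in dimension one is in the spirit of Nash (1958).

**Outline.** Section 2 defines the regret and shows that mixing does not control it. Section 3 introduces the persistence assumption and states the upper and lower bounds. Section 4 discusses their scope. The proofs are in the appendix.

## 2 Sequential setting

At time $t$ we observe a batch $\bar O_t=((X_{j,t},Y_{j,t}):j\in\mathcal J)$, where $\mathcal J$ is a finite set of locations. Fix $\alpha\in(0,1)$. The quantile loss of a function $\psi$ on this batch is

$$
\bar L^\alpha(\psi)(\bar O_t):=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Big[\alpha\,(Y_{j,t}-\psi(X_{j,t}))_++(1-\alpha)(\psi(X_{j,t})-Y_{j,t})_+\Big].
$$

The library consists of $K\ge2$ deterministic bounded functions $\psi_1,\dots,\psi_K$. We choose units so that they take values in $[-1/2,1/2]$. Throughout, $c$, $C$ and $T_0$ denote positive universal constants, whose values may change between occurrences.

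### 2.1 Super Learner

**Discrete Super Learner.** For $t\ge0$, let

$$
\widehat\kappa_t\in\operatorname*{arg\,min}_{1\le k\le K}\sum_{\tau=1}^t\bar L^\alpha(\psi_k)(\bar O_\tau).
$$

Ties may be broken by any rule that uses the past data and independent randomization. All our results hold for every such rule. Define

$$
\mathrm{Reg}_T(k):=\sum_{t=1}^T\Big[\bar L^\alpha(\psi_{\widehat\kappa_{t-1}})(\bar O_t)-\bar L^\alpha(\psi_k)(\bar O_t)\Big],\qquad \mathrm{Reg}_T:=\max_k\mathrm{Reg}_T(k).
$$

Our upper bounds concern $\mathrm{Reg}_T$. Our lower bounds hold for the smaller quantity $\mathrm{Reg}_T(1)$.

**Continuous Super Learner.** The continuous version minimizes the same criterion over convex combinations of the candidates. Its weights range over the simplex, or over a finite grid containing the vertices. Every lower bound below holds for this version too.

### 2.2 Counterexamples

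**Definition 1 (Regular example).** A *regular example* is a library together with a law for a single location under which:

- the covariates $(X_t)$ form a stationary Markov chain;
- the outcomes $(Y_t)$ are i.i.d. uniform on a subinterval of $[-1,1]$ and independent of the covariates.

Such a law satisfies Assumptions B1–B6 of Susmann and Chambaz (2023). In particular, the conditional quantile is unique and is the same at all times, whether or not one conditions on the past. Their margin condition holds with $p=\infty$ and $q=2$.

**Theorem 1 (Mixing is not enough).**

1. *There is a 1-dependent regular example with $K=2$ such that $\mathbb E[\mathrm{Reg}_T(1)]\ge cT$ for all $T\ge2$.*
2. *For all $K\ge2$ and $T\ge T_0$, there is a regular example with $\mathbb E[\mathrm{Reg}_T(1)]\ge c\min\{K,T\}$ whose covariate chain is finite, irreducible and reversible, with all eigenvalues other than $1$ in $[-1/3,1/3]$.*

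This does not contradict an oracle inequality for the final selection. It shows that such an inequality cannot be transferred to the issued forecasts under the same assumptions.

## 3 Persistent setting

Let $\Lambda\ge2$.

**Assumption P($\Lambda$) (Persistence).** The batch $\bar O_t$ is a fixed measurable function of $Z_t$, where $(Z_t)$ is a stationary Markov chain on a standard Borel space with marginal law $\nu$. For all $f\in L^2(\nu)$,

$$
\mathbb E\big[(f(Z_2)-f(Z_1))^2\big]\le\Lambda\,\mathbb E\big[\mathrm{Var}(f(Z_2)\mid Z_1)\big].\tag{1}
$$

The chain may be hidden, the outcomes may be unbounded, and the locations may depend on one another.

Let $Q$ be the transition operator on $L^2(\nu)$. The two expectations in (1) equal $2\|f\|^2-2\langle f,Qf\rangle$ and $\|f\|^2-\|Qf\|^2$. Expanding a square shows that (1) is equivalent to

$$
\|Q-\Lambda^{-1}I\|\le1-\Lambda^{-1}.\tag{2}
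$$

In fixed point theory, such operators are called averaged. Three cases follow from (2).

- A reversible chain satisfies (1) if and only if its spectrum lies in $[-1+2/\Lambda,1]$. Eigenvalues near $1$, which cause slow mixing, play no role.
- A chain with $Q=\Lambda^{-1}I+(1-\Lambda^{-1})Q'$ for a Markov kernel $Q'$ satisfies (1), whether or not it is reversible.
- The sequential simulation of Susmann and Chambaz has i.i.d. covariates and Gaussian AR(1) errors $\epsilon_t$ with parameter $\rho\in[0,1)$. The chain $(X_t,\epsilon_t)$ is reversible with nonnegative spectrum, so P(2) holds for every such $\rho$.

### 3.1 Oracle Inequalities

**Theorem 2 (Regret bound without mixing).** *Under P($\Lambda$), for all $T\ge2$, the discrete Super Learner satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le C\sqrt{\Lambda T}\,\min\{\sqrt{K\log T},\,K^2\}.
$$

*If $K=2$, the continuous Super Learner on the whole simplex has expected regret at most $C\sqrt{\Lambda T}$ against the best convex combination in hindsight.*

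Regret accrues only when the lead changes. The proof shows that, under persistence, cumulative loss differences cannot keep crossing zero.

### 3.2 Lower Bounds

**Theorem 3 (Lower bounds).** *Let $K\ge2$ and $T\ge T_0$. Each of the following inequalities holds for some regular example that satisfies P($\Lambda$) and has a finite reversible covariate chain.*

1. *If $\Lambda\ge2$: $\quad\mathbb E[\mathrm{Reg}_T(1)]\ge c\min\{T,\sqrt{\Lambda KT}\}$.*
2. *If $\Lambda\ge3$: $\quad\mathbb E[\mathrm{Reg}_T(1)]\ge c\min\{T,\Lambda K\log(T/\Lambda)\}$.*

In both examples, candidates lie dormant and wake at independent random times. After waking, a candidate contests the lead for a while and then falls behind. In the second example, the rarity of waking allows a reversible chain to produce exactly alternating losses for about $\Lambda\log(T/\Lambda)$ steps.

Let $\mathcal R(T,K,\Lambda)$ be the supremum of $\mathbb E[\mathrm{Reg}_T]$ for the discrete Super Learner over all libraries of size $K$ and all laws satisfying P($\Lambda$). Theorems 2 and 3 immediately give the following.

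**Corollary 1.**

1. *For fixed $K$, $\mathcal R(T,K,\Lambda)$ has exact order $\min\{T,\sqrt{\Lambda T}\}$, uniformly in $\Lambda\ge2$ and $T\ge T_0$.*
2. *Fix $\varepsilon>0$, and let $K$ and $\Lambda$ vary with $T$ so that $3\le\Lambda\le T^{1-\varepsilon}$. Then*

$$
\mathcal R(T,K,\Lambda)=o(T)\quad\Longleftrightarrow\quad\Lambda K\log T=o(T).
$$

## 4 Discussion

A small fixed library can safely be used with the discrete QSL on persistent data, however long their memory. Libraries of arbitrary polynomial size cannot, even under fast mixing. The exponentially weighted average has regret $O(\sqrt{T\log K})$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Our lower bounds therefore measure the cost of following the leader, not the difficulty of forecasting.

The results have several limits. The upper bounds do not cover candidates refitted on the same series. Persistence fails when the state contains an exact lag of a changing variable, which is the mechanism of Theorem 1(1). The lower bounds use misspecified libraries and, apart from Theorem 1(1), laws that depend on $T$.

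For intermediate $K$, a factor of at most $\sqrt{\log T}$ still separates our bounds. For $\Lambda=2$ we locate the critical library size only between $T/\log T$ and $T$. We also leave open an upper bound for the continuous Super Learner on the whole simplex when $K\ge3$.

## Appendix A. Theoretical Background

It is convenient to work with gains. Let $\xi_t\in\mathbb R^K$ be gain vectors, $S_t:=\sum_{\tau\le t}\xi_\tau$ and $\Phi(s):=\max_ks_k$. If $\widehat\kappa_t$ maximizes $S_{t,k}$ for each $t$, telescoping gives

$$
\Phi(S_T)-\sum_{t=1}^T\xi_{t,\widehat\kappa_{t-1}}=\sum_{t=1}^Tr_t,\qquad r_t:=\Phi(S_t)-S_{t,\widehat\kappa_{t-1}}\ge0.\tag{3}
$$

### A.1 Upper bounds

Assume P($\Lambda$). Let $\xi$ be a measurable function of the state with values in $\mathbb R^d$, and set $\xi_t:=\xi(Z_t)$ and $S_t:=\sum_{\tau\le t}\xi_\tau$. For a bounded probability density $\chi$ on $\mathbb R^d$, define

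$$
v_t(s,z):=\mathbb E[\chi(s-S_{t-1})\mid Z_t=z],\qquad v:=\sum_{t=1}^Tv_t,\qquad u(s,z):=v(s-\xi(z),z).
$$

Thus $v$ and $u$ are smoothed occupation densities of $(S_{t-1},Z_t)$ and $(S_t,Z_t)$. For each $z$, both have integral $T$ in $s$. Unless otherwise indicated, integrals and norms are taken with respect to $ds\,\nu(dz)$.

**Lemma 1.** *For every $\lambda>0$, $\ \|u\wedge\lambda-v\wedge\lambda\|_2^2\le12\Lambda\lambda$.*

*Proof.* Put $v':=v-v_1+v_{T+1}$. By the Markov property and stationarity, for each $s$,

$$
\mathbb E[u(s,Z_1)\mid Z_2]=v'(s,Z_2).\tag{4}
$$

Let $H(x):=\int_0^x(y\wedge\lambda)\,dy$. Translation invariance of Lebesgue measure gives $\int H(u)=\int H(v)\le\lambda T$. The function $H$ is increasing and $\lambda$-Lipschitz, and $v\le v'+v_1$. Hence

$$
\int H(u)-\int H(v')\le\lambda.\tag{5}
$$

Since $0\le H''\le1$,

$$
H(x)-H(y)-H'(y)(x-y)\ge\int_y^x(H'(w)-H'(y))H''(w)\,dw=\tfrac12(x\wedge\lambda-y\wedge\lambda)^2.
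$$

Take $x=u(s,Z_1)$ and $y=v'(s,Z_2)$. By (4), the linear term has mean zero. Writing $f_s:=u(s,\cdot)\wedge\lambda$ and $g_s:=v'(s,\cdot)\wedge\lambda$, we obtain from (5) that

$$
\int\mathbb E\big[(f_s(Z_1)-g_s(Z_2))^2\big]\,ds\le2\lambda.
$$

Condition (2) is unchanged by taking adjoints, so (1) also holds backward in time. Therefore

$$
\mathbb E\big[(f_s(Z_2)-f_s(Z_1))^2\big]\le\Lambda\,\mathbb E\big[\mathrm{Var}(f_s(Z_1)\mid Z_2)\big]\le\Lambda\,\mathbb E\big[(f_s(Z_1)-g_s(Z_2))^2\big].
$$

The triangle inequality now yields

$$
\|u\wedge\lambda-v'\wedge\lambda\|_2^2\le2(1+\sqrt\Lambda)^2\lambda\le6\Lambda\lambda.
$$

Finally, $\|v'\wedge\lambda-v\wedge\lambda\|_2^2\le\lambda\|v'-v\|_1\le2\lambda\le\Lambda\lambda$, and $(\sqrt6+1)^2<12$. ∎

Let $G_\lambda(x):=x\wedge2\lambda-x\wedge\lambda$. This function vanishes on $[0,\lambda]$ and is a 1-Lipschitz function of $x\wedge2\lambda$. By Lemma 1,

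$$
\|G_\lambda(u)-G_\lambda(v)\|_2^2\le24\Lambda\lambda.\tag{6}
$$

**Lemma 2.** *If $d=1$ and $|\xi|\le1$, then*

$$
\sum_{t=1}^T\mathbb E\big[|\xi_t|\,\mathbb I\{|S_{t-1}|\le|\xi_t|\}\big]\le C\sqrt{\Lambda T}.
$$

*Proof.* Fix $h\in\{1,1/2,1/4,\dots\}$, let $\chi$ be uniform on $[-2h,2h]$, and set

$$
B_h:=\{z:h/2<|\xi(z)|\le h\},\qquad N_h(z):=\sum_{t=1}^T\mathbb P(|S_{t-1}|\le h\mid Z_t=z).
$$

Given $y>0$, put $\lambda:=y/(8h)$. Consider $z\in B_h$ with $N_h(z)\ge y$, and write $f:=G_\lambda(v(\cdot,z))$ and $x:=|\xi(z)|$. For $|s|\le h$ we have $v(s,z)\ge N_h(z)/(4h)\ge2\lambda$, so $f(s)=\lambda$. Hence

$$
\int|f(s)-f(s-x)|\,ds\ge\int_{-\infty}^0(f(s)-f(s-x))\,ds=\int_{-x}^0f(s)\,ds\ge\frac{\lambda h}2.
$$

By Markov's inequality, $f$ vanishes outside a set of length at most $T/\lambda$. Cauchy–Schwarz then gives

$$
\int|f(s)-f(s-x)|^2\,ds\ge\frac{\lambda^3h^2}{8T}.
$$

Integrating over these $z$ and comparing with (6), we find

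$$
\nu(B_h\cap\{N_h\ge y\})\le\min\{1,\,C\Lambda T/y^2\}.
$$

Integration in $y$ gives $\int_{B_h}N_h\,d\nu\le C\sqrt{\Lambda T}$. The sum in the lemma is at most $\sum_hh\int_{B_h}N_h\,d\nu$, and $\sum_hh=2$. ∎

**Proof of Theorem 2.** Use the gains

$$
\xi_{t,k}:=\max_i\bar L^\alpha(\psi_i)(\bar O_t)-\bar L^\alpha(\psi_k)(\bar O_t)\in[0,1],
$$

which are functions of $Z_t$. By (3), $\mathrm{Reg}_T=\sum_tr_t$.

*The bound with $\sqrt{K\log T}$.* Define $F(s,z):=\Phi(s)-\Phi(s-\xi(z))\in[0,1]$. With $k=\widehat\kappa_{t-1}$ we have $\Phi(S_{t-1}-\xi_t)\ge\Phi(S_{t-1})-\xi_{t,k}$, that is, $\xi_{t,k}\ge F(S_{t-1},Z_t)$. Thus, however ties are broken,

$$
r_t=\Phi(S_t)-\Phi(S_{t-1})-\xi_{t,k}\le F(S_t,Z_t)-F(S_{t-1},Z_t).
$$

Let $\chi$ be uniform on $[0,1/T]^K$. Adding a point of this cube to $s$ changes $F(s,z)$ by at most $1/T$. Consequently

$$
\mathbb E[\mathrm{Reg}_T]\le2+\int F\,(u-v)\le2+\|u-v\|_1.
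$$

Both $u$ and $v$ vanish unless $s\in[0,T+1]^K$, and both are at most $T^{K+1}$. Let $\lambda_j:=2^j(T+1)^{-K}$ and $j^*:=\lceil(2K+1)\log_2(T+1)\rceil$. Then

$$
u-v=(u\wedge\lambda_0-v\wedge\lambda_0)+\sum_{j=0}^{j^*-1}\big(G_{\lambda_j}(u)-G_{\lambda_j}(v)\big).
$$

The first term has $L^1$ norm at most $1$. Let $a_j$ be the measure of $\{u\vee v>\lambda_j\}$, outside which the $j$th summand vanishes. Since $\sum_j\lambda_j\mathbb I\{x>\lambda_j\}\le2x$, we have $\sum_j\lambda_ja_j\le4T$. By (6) and two applications of Cauchy–Schwarz,

$$
\|u-v\|_1\le1+\sum_{j<j^*}\sqrt{24\Lambda\lambda_ja_j}\le1+\sqrt{96\Lambda j^*T}\le C\sqrt{\Lambda KT\log T}.
$$

*The bound with $K^2$.* Suppose $r_t>0$, and let $i=\widehat\kappa_{t-1}$ and $k=\widehat\kappa_t$. Then

$$
S_{t-1,k}-S_{t-1,i}\le0<S_{t,k}-S_{t,i}=r_t.
$$

So both $r_t$ and $|S_{t-1,k}-S_{t-1,i}|$ are at most $|\xi_{t,k}-\xi_{t,i}|$. Apply Lemma 2 to each difference $\xi_{t,k}-\xi_{t,i}$ and sum over pairs.

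*The continuous case.* Let $\ell_t(w)$ be the loss of $(1-w)\psi_1+w\psi_2$ at time $t$. It is convex and 1-Lipschitz on $[0,1]$. Let $w_t$ minimize $\mathcal L_t:=\sum_{\tau\le t}\ell_\tau$. As in (3), the regret equals $\sum_t[\mathcal L_t(w_{t-1})-\mathcal L_t(w_t)]$.

Strictly between $w_{t-1}$ and $w_t$, the right derivatives satisfy $\mathcal L_{t-1}'\mathcal L_t'\le0$, so both are at most $|\ell_t'|$ in absolute value. The regret is therefore at most

$$
\int_0^1\sum_{t=1}^T|\ell_t'(w)|\,\mathbb I\{|\mathcal L_{t-1}'(w)|\le|\ell_t'(w)|\}\,dw.
$$

Apply Lemma 2 for each $w$. ∎

### A.2 Lower bounds

We first turn gains into quantile forecasts. Let $(X_t)$ be a stationary Markov chain, and let $g_1,\dots,g_K$ be functions of its state with values in $[-2,2]$. If $\alpha\le1/2$, take $Y_t$ uniform on $[-1,-1/2]$ and $\psi_k:=-g_k/4$. If $\alpha>1/2$, change the signs of both. This defines a regular example, in which the loss of candidate $k$ is

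$$
-\tfrac14\max\{\alpha,1-\alpha\}\,g_k(X_t)+\text{a term that does not depend on }k.\tag{7}
$$

Regret in loss is thus regret in the gains $\xi_{t,k}=g_k(X_t)$, multiplied by a factor of at least $1/8$.

The loss of a convex combination is linear in its weights here. The continuous Super Learner therefore puts weight only on leaders, and has the expected loss of a discrete one with randomized tie-breaking. So it suffices to treat the discrete version.

Next, let $(V_t)$ be a finite stationary chain and let $\sigma$ map its states to $\{-1,0,1\}$. Define

$$
M_t:=\sum_{\tau\le t}\sigma(V_\tau),\qquad A_t:=\{M_t\ge0\text{ and }\sigma(V_\tau)\ne0\text{ for some }\tau\le t\}.
$$

A *fall* occurs at $t$ if $A_t$ holds and $M_{t+1}=-1$. Let $D$ be the expected number of falls at times $t\in[T/2,T)$.

**Lemma 3.** *Let $1\le n\le K-1$ be an integer. Suppose that*

$$
n\,\mathbb P(A_t)\le\tfrac12\quad\text{for }T/2\le t\le T,\qquad\mathbb E[(M_T+1)\mathbb I_{A_T}]\le D/8.
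$$

*Then some regular example, whose covariate chain consists of $n$ independent copies of $V$, has $\mathbb E[\mathrm{Reg}_T(1)]\ge nD/64$. If $V$ is reversible with spectrum in $[-1+2/\Lambda,1]$, this example satisfies P($\Lambda$).*

*Proof.* Assign the copies to candidates $2,\dots,n+1$, each with gain $\sigma+|\sigma|/(2T)$. All other candidates have gain $0$. For $t\le T$, the cumulative gain of a copy lies in $[M_t,M_t+1/2]$ and is positive exactly on $A_t$. Hence $\mathbb E[\Phi(S_T)]\le nD/8$.

Suppose one copy falls at $t$ while $A_t$ fails for every other copy. That copy is the unique leader at time $t$, and its cumulative gain at time $t+1$ is at most $-1/2$. So $r_{t+1}\ge1/2$. These events are disjoint for different copies. By independence and the first hypothesis, $\mathbb E\sum_tr_t\ge nD/4$.

By (3), the expected total gain of the Super Learner is at most $-nD/8$, while candidate $1$ gains $0$. Now use (7).

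Finally, if $V$ is reversible, so is $(X_t,Y_t)$. Its spectrum consists of $0$ and of products of eigenvalues of $V$. The interval $[-1+2/\Lambda,1]$ contains $0$ and is closed under multiplication. ∎

**Proof of Theorem 1.** *Part 1.* Let $U_0,U_1,\dots$ be i.i.d. uniform on $[0,1]$. Set $X_t:=(U_{t-1},U_t)$, $g_1(X_t):=U_t$ and $g_2(X_t):=U_{t-1}$. Then $S_{t,1}-S_{t,2}=U_t-U_0$. The first step has zero expected regret against candidate $1$. For $t\ge1$, step $t+1$ has expected regret, in gains,

$$
\mathbb E[(U_{t+1}-U_t)\,\mathbb I\{U_t<U_0\}]=\tfrac14-\tfrac16=\tfrac1{12}.
$$

*Part 2.* Let $V$ have states $0,1,2$, on which $\sigma$ equals $0,-1,1$. Its transitions are as follows.

- From $0$, move to $1$ with probability $1/T$, and otherwise stay.
- From $1$, move to $2$ with probability $1/16$, and otherwise to $0$.
- From $2$, move to $1$.

This birth-and-death chain is reversible, with stationary law proportional to $(15T,16,1)$. Its other two eigenvalues solve $x^2+x/T-(1-1/T)/16=0$, so they lie in $[-1/3,1/3]$ for $T\ge12$. The same bound holds for any number of independent copies.

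Every maximal run of nonzero values of $\sigma(V_1),\dots,\sigma(V_t)$ alternates in sign. Each end of a run has value $-1$, except possibly at time $1$ or $t$. Hence $M_t\le1$, and $A_t$ requires $V_1=2$ or $V_t=2$. This gives $\mathbb P(A_t)\le1/(2T)$.

For $t\in[T/2,T)$, the path $0,\dots,0,1,2$ of length $t$ has probability at least $c/T$ and leads to a fall at $t$. So $D\ge c$. For large $T$, Lemma 3 applies with $n=\min\{K-1,T\}$. ∎

**Proof of Theorem 3(1).** Let $c_0$ be a sufficiently small universal constant, and let $T$ be large. Replacing $\Lambda$ by $\min\{\Lambda,c_0T/8\}$ only strengthens P($\Lambda$), and changes the claimed bound by at most a constant factor. So assume $2\le\Lambda\le c_0T/8$, and set

$$
n:=\min\Big\{K-1,\Big\lfloor\frac{c_0T}{8\Lambda}\Big\rfloor\Big\},\qquad m:=\frac{c_0T}n,\qquad\mu:=\sqrt{\frac{2\Lambda}m}\le\frac12.
$$

*Step 1: the chain.* Let $W$ be the chain on $\{-1,1\}$ that stays at $1$ with probability $p:=(1-\mu)/\Lambda$ and at $-1$ with probability $q:=(1+\mu)/\Lambda$. Its stationary law $\omega$ satisfies $1/4\le\omega(1)<1/2$.

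Let $V$ have states $-1,0,1$, with $\sigma$ the identity. From $0$, it jumps with probability $1/T$ to a state drawn from $\omega$, and otherwise stays. From $\pm1$, it jumps to $0$ with probability $1/T$, and otherwise moves as $W$. It is reversible for $(\delta_0+\omega)/2$, with eigenvalues

$$
1,\qquad1-2/T,\qquad(1-1/T)(-1+2/\Lambda).
$$

Put $\theta:=\sqrt{q/p}\in[1+\mu,2]$, $\phi(1):=1$ and $\phi(-1):=\sqrt{q(1-q)/(p(1-p))}$. Then $\phi\ge1$ and $\theta^w\phi(w)\le2$ for $w=\pm1$. Direct substitution gives

$$
\mathbb E[\theta^{W_2}\phi(W_2)\mid W_1]=\varrho\,\phi(W_1),\qquad\mathbb E[\theta^{2W_2}\phi(W_2)^2\mid W_1]=\phi(W_1)^2,\tag{8}
$$

where

$$
\varrho:=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-\tfrac12(\sqrt q-\sqrt p)^2\le1-1/m.
$$

In particular, $t\varrho^{t-1}\le\sum_{j\ge0}\varrho^j\le m$.

*Step 2: the event $A_t$ is rare.* Define

$$
x_t:=\mathbb E[\theta^{M_t}\phi(V_t);\,V_t\ne0],\qquad y_t:=\mathbb E[\theta^{M_t};\,V_t=0\text{ and }V_\tau\ne0\text{ for some }\tau<t].
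$$

We have $x_1\le1$ and $y_1=0$. By (8),

$$
x_{t+1}\le\varrho x_t+2(1+y_t)/T,\qquad y_{t+1}\le y_t+x_t/T.
$$

Induction gives $x_t\le\varrho^{t-1}+4m/T$ and $y_t\le T^{-1}\sum_{\tau<t}x_\tau\le5m/T\le1$ for $t\le T$. Thus, for $T/2\le t\le T$,

$$
\mathbb P(A_t)\le\mathbb E[\theta^{M_t};A_t]\le x_t+y_t\le11m/T=11c_0/n.
$$

Since $j+1\le\theta^j/\mu$ for integers $j\ge0$, we also have $\mathbb E[(M_T+1)\mathbb I_{A_T}]\le11c_0/\mu$.

*Step 3: there are many falls.* Start $W$ at $W_1=1$, and let $\Sigma_j:=W_1+\dots+W_j$. Then $\Sigma_j\to-\infty$ almost surely. By (8), $\Gamma_j:=\theta^{\Sigma_j}\phi(W_j)$ is a supermartingale and $\Gamma_j^2$ is a martingale.

After a step of $\Sigma$ from $0$ to $-1$, the martingale $\Gamma^2$ equals $(1-q)/(1-p)$. It stays at most $1$ until $\Sigma$ returns to $0$, when it equals $1$. If there is no return, it tends to $0$. By optional stopping, the return probability is $(1-q)/(1-p)$. The number of steps from $0$ to $-1$ is therefore geometric, with mean

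$$
\frac{1-p}{q-p}\ge\frac\Lambda{4\mu}.
$$

Let $j_0:=\lfloor T/4\rfloor$. By the maximal inequality for $\Gamma$, the probability that $\Sigma_j=0$ for some $j\ge j_0$ is at most $\theta\varrho^{j_0-1}\le2m/j_0\le1/2$. By the strong Markov property, at least half of the expected number of steps from $0$ to $-1$ comes from steps completed by time $j_0$.

With probability at least $c$, the first nonzero value of $V$ is $1$, it occurs at a time in $[T/2,3T/4]$, and no jump to $0$ occurs in the next $j_0$ steps. Conditionally on this event, $V$ moves as $W$ during those steps. Hence $D\ge c\Lambda/\mu$, with $c$ independent of $c_0$.

For small $c_0$, both hypotheses of Lemma 3 hold. We conclude that

$$
\mathbb E[\mathrm{Reg}_T(1)]\ge cn\Lambda/\mu\ge c\sqrt{\Lambda nT}\ge c\min\{T,\sqrt{\Lambda KT}\}.\qquad∎
$$

**Proof of Theorem 3(2).** If $T/\Lambda$ is bounded by a universal constant, part 1 already gives regret $cT$. So assume that $T/\Lambda$ is sufficiently large.

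Define $b\in(0,1)$ by $\sqrt{1-b^2}=1-2/\Lambda$, and now put $\theta:=(1+b)/(1-b)$. Since $\Lambda\ge3$, we have $2/\Lambda\le b^2\le\min\{4/\Lambda,8/9\}$ and $\log\theta\le4b$. Let $d$ be the largest odd integer not exceeding $\log(b^2T)/(4b)$, and let $m:=d/b$. Then $m$ is of order $\Lambda\log(T/\Lambda)$, and

$$
\theta^d\le b^2T,\qquad bd\ge4,\qquad8\Lambda\le m\le T/10.
$$

*Step 1: the chain.* Let $V$ be the random walk on $\{0,\dots,d\}$ that chooses an incident edge with probability proportional to its weight:

| Edge | Loop at $0$ | $\{0,1\}$ | $\{i,i+1\}$, $1\le i<d$ | Loop at $d$ |
|---|---|---|---|---|
| Weight | $bT$ | $b$ | $\theta^i$ | $\theta^d$ |

Set $\sigma(0):=0$ and $\sigma(i):=(-1)^i$ for $i\ge1$.

The walk is reversible, and its stationary law $\nu$ is proportional to the total incident weight. This weight is $b(T+1)$ at $0$ and at most $2\theta^i$ at $i\ge1$. Since $\sum_{i=1}^d2\theta^i\le2\theta^d/b\le2bT$,

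$$
\nu(0)\ge1/3,\qquad\nu(i)\le2\theta^i/(bT)\quad(i\ge1).\tag{9}
$$

Let $Q_0$ be the transition matrix with its diagonal set to zero, and let $\phi(i):=\theta^{-i/2}$. For $2\le i<d$,

$$
\frac{(Q_0\phi)(i)}{\phi(i)}=\frac{1-b}2\,\theta^{1/2}+\frac{1+b}2\,\theta^{-1/2}=1-\frac2\Lambda.
$$

The ratio is no larger at the other sites. At $d$ one term is missing. At $1$ the probability of a left step is $b/(b+\theta)\le(1-b)/2$. At $0$ the ratio is below $1/T$.

By Perron–Frobenius and reversibility, $Q_0$ has norm at most $1-2/\Lambda$ on $L^2(\nu)$. Adding back the nonnegative diagonal shows that $V$ has spectrum in $[-1+2/\Lambda,1]$. Moreover,

$$
\mathbb P(\text{no loop in }j\text{ given consecutive transitions})=\langle1,Q_0^j1\rangle\le e^{-2j/\Lambda}.\tag{10}
$$

Let $\eta_i$ be the probability, starting from $i\ge1$, of reaching $0$ before using the loop at $d$. Regard that loop as a step to an extra site $d+1$. The nonnegative function equal to $1$ at $0$ and to $\frac{1+b}{3-b}\theta^{-i}$ at $i\ge1$ is harmonic on $\{1,\dots,d\}$. Optional stopping gives

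$$
\eta_i\le\theta^{-i},\qquad\eta_1\le\frac{1-b}{3-b}\le\frac13.\tag{11}
$$

*Step 2: the event $A_t$ is rare.* Split $V_1,\dots,V_t$ into runs by cutting at every loop at $d$ and removing every visit to $0$. Along a run, $\sigma$ alternates. Each end of a run is at one of the odd sites $1$ and $d$, except possibly at time $1$ or $t$. So the sum of $\sigma$ over a run is:

- exactly $-1$ if the run contains neither of these times;
- at most $0$ if it contains one of them;
- at most $1$ if it contains both.

Hence $M_t\le1$. On $A_t$ there is at least one run, and every run contains time $1$ or time $t$.

If $A_t$ holds and the path visits $0$, then the path or its reversal starts outside $0$ and reaches $0$ before looping at $d$. If $A_t$ holds and the path avoids $0$, it contains at most one loop, so its first or its last $\lfloor(t-1)/2\rfloor$ transitions contain none. By reversibility and (9)–(11), for $T/2\le t\le T$,

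$$
\mathbb P(A_t)\le2\sum_{i=1}^d\nu(i)\eta_i+2e^{-T/(4\Lambda)}\le\frac{4m+8\Lambda}T\le\frac{5m}T.
$$

*Step 3: there are many falls.* Start the walk at $1$ and stop it when it reaches $0$ or $d$. The expected increment of the squared position is $2bi+1$ at $2\le i<d$, and at most $3$ at $i=1$. In both cases it is at most $3bd$. With $j_0:=\lfloor m/12\rfloor$, the stopped walk reaches $d$ within $j_0$ steps with probability at most

$$
(1+3bdj_0)/d^2\le1/16+1/4<1/3.
$$

By (11), it therefore stays in $\{1,\dots,d-1\}$ for $j_0$ steps with probability at least $1/3$.

With probability at least $c$, the stationary chain takes its first nonzero value at a time in $[T/2,3T/4]$. If it then stays in $\{1,\dots,d-1\}$ for $j_0$ steps, the sum $M$ alternates between $-1$ and $0$. This produces $\lfloor j_0/2\rfloor$ falls in $[T/2,T)$. Hence $D\ge cm$.

Finally, $\mathbb E[(M_T+1)\mathbb I_{A_T}]\le10m/T\le D/8$ for large $T$. Lemma 3 with $n=\min\{K-1,\lfloor T/(10m)\rfloor\}$ gives

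$$
\mathbb E[\mathrm{Reg}_T(1)]\ge cnm\ge c\min\{T,\Lambda K\log(T/\Lambda)\}.\qquad∎
$$
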